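# Limits of Emergence in Centred Noisy Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the noise levels in Shang's discrete-time nearly-emergence theorems can be raised when the noise is centred. The answer depends on the finite-dimensional norm in which the system contracts. For the flocking-type system with a small time step, the worst-case noise tolerance is determined, up to constants, by the modulus of smoothness. For systems of two mutually contracting features, with decay exponents $\beta_1,\beta_2$ and norms of smoothness exponents $p,q$, a tolerance independent of the initial state can be guaranteed if and only if $\beta_1\beta_2\le pq$. The lowest threshold, $\beta_1\beta_2=1$, is attained by the Cucker–Smale language model with at least four agents and smooth power-law kernels whose gradients at the origin are nonzero. Above it, arbitrarily small bounded centred noise separates the population forever, with high probability, from suitable initial states.

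## 1. Introduction

Agents that repeatedly average their states tend to agree, whether the states are velocities, positions or languages. When the interaction weakens with distance, noise works against agreement in two ways. It perturbs the states, and it can carry the agents to where they hardly interact.

Cucker and Smale [1, 2] introduced models of flocking and of language formation in which convergence can be predicted from the initial state. Cucker and Mordecki [3] added noise to the flocking model and estimated the probability of approximate alignment. Shang [4] extended their estimate to abstract systems, of which I(D) and II(D) are the discrete-time ones, and remarked that these two need only a norm rather than an inner product. Later work on stochastic flocking includes [5, 6, 7].

The theorems of [4] make nearly-emergence certain below an explicit noise level, which tends to zero as the initial state grows. Their proofs use no cancellation, so one may expect much better results for centred noise. We show that this depends on the geometry of the norm.

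* For I(D) with a small time step, we find the worst-case tolerance in every norm, in finite dimension at least two (Theorem 1). Shang's level has the optimal order exactly when the norm is not differentiable away from the origin.
* For II(D) in norms of smoothness exponents $p,q\in[1,2]$, the dependence on the initial state can be removed for all systems exactly when $\beta_1\beta_2\le pq$ (Theorem 2).
* The obstruction occurs in the language model itself. Suppose the kernels are smooth, decay as powers and have nonzero gradients at the origin. Then small bounded noise with covariance $\sigma^2I$ gives a tight group of three or more agents a nonzero velocity (Theorem 3). If $\beta_1\beta_2>1$, the group can escape from one further agent forever (Theorem 4). With even kernels this is impossible for small noise when $\beta_1\beta_2\le4$.

Several underlying ideas are known. The use of smoothness to control martingales is classical [8], and smooth Lyapunov functions are used for contractive stochastic approximation in [9]. Nonsmooth maps are known to turn centred errors into bias in reinforcement learning [10, 11]. Transport by unbiased noise is the ratchet effect [12], and [13] surveys nonreciprocal interactions. The value $\beta_1\beta_2=1$ is the small-gain threshold for worst-case disturbances [14]. Our recurrence and escape estimates use the Lyapunov method of [15]. The positive results below adapt these ideas. The main contributions are the matching examples and the velocity formula, which to our knowledge are new.

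Section 2 treats the abstract systems and Section 3 the language model. The theorems are stated in Sections 2.2 and 3.2, and Section 4 concludes.

## 2. Emergence in normed spaces

### 2.1 Models setup (I(D), II(D))

Let $X,Y$ be nonzero finite-dimensional real normed spaces. Our $Y$ is the quotient space $\widetilde Y$ of [4]. The first system is

$$
I(D):\qquad x[t+1]=x[t]+hJ(x[t],y[t]),\qquad y[t+1]=S(x[t])y[t]+hH[t].
$$

Here $J$ is Lipschitz, each $S(x)$ is linear, and

$$
\|J(x,y)\|\le C(1+\|x\|)^\gamma\|y\|^\delta,\qquad \|S(x)\|\le1-\frac{hG}{(1+\|x\|)^\beta},\tag{1}
$$

with $h,C,G,\delta>0$, $\beta\ge0$ and $0\le\gamma<1$. The second system is

$$
II(D):\qquad x[t+1]=S_1(y[t])x[t]+h_1H_1[t],\qquad y[t+1]=S_2(x[t])y[t]+h_2H_2[t],
$$

where $h_i,G_i>0$, $h_iG_i<1$, $\beta_i\ge0$, and the linear operators satisfy

$$
\|S_1(y)\|\le1-\frac{h_1G_1}{(1+\|y\|)^{\beta_1}},\qquad \|S_2(x)\|\le1-\frac{h_2G_2}{(1+\|x\|)^{\beta_2}}.\tag{2}
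$$

The maps $S,S_1,S_2$ are Borel and, as in [4], need not be continuous. Each noise sequence is i.i.d., and $H_1,H_2$ are independent.

**Definition 1.** *We say that $\nu$-nearly-emergence occurs at time $t$ if $\|y[t]\|\le\nu$, and $(\mu,\nu)$-nearly-emergence if also $\|x[t]\|\le\mu$. System II(D) **disperses** if for all $R,\varepsilon>0$ there is an initial state from which, with probability at least $1-\varepsilon$, the quantity $\min(\|x[t]\|,\|y[t]\|)$ always exceeds $R$ and tends to infinity.*

The modulus of smoothness of a norm is

$$
\rho(\tau)=\sup\Big\{\tfrac12\big(\|u+\tau z\|+\|u-\tau z\|\big)-1:\ \|u\|=\|z\|=1\Big\}.
$$

It is convex, $\rho(0)=0$, and $\rho(\tau)\le\tau$. In dimension at least two [16, §1.e],

$$
\rho(\tau)\ge\sqrt{1+\tau^2}-1\ge\tfrac13\min(\tau,\tau^2).\tag{3}
$$

A linear functional $\ell$ *norms* $z$ if $\|\ell\|=1$ and $\ell(z)=\|z\|$. We write $z^*$ for a chosen such functional, and $\ell\otimes e$ for the operator $z\mapsto\ell(z)e$.

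A *frame* is a triple $(u,w,u^*)$ with $\|u\|=\|w\|=1$ and $u^*(w)=0$. For a frame, $\omega(\tau):=\|u+\tau w\|-1$ is convex and nonnegative. If $\psi$ norms $u+\tau w$, then

$$
\tau\psi(w)=\omega(\tau)+(1-\psi(u)),\tag{4}
$$

and both terms on the right are nonnegative.

**Definition 2.** *A norm has **smoothness exponent** $p\in[1,2]$ if there are $K,c_0>0$ such that $\rho(\tau)\le K\tau^p$ for all $\tau>0$, and some frame satisfies $\omega(\tau)\ge c_0\tau^p$ on $[0,1]$.*

In dimension at least two, Euclidean norms have exponent 2, and the $\ell^p$ norm has exponent $p$ for $1\le p\le2$. A norm that is not differentiable at some unit vector $u$ has exponent 1. Indeed, $u$ then has two norming functionals $u^*\ne\psi$, and we can choose $w\in\ker u^*$ with $\psi(w)>0$.

### 2.2 Main results

For I(D), put

$$
a=\frac{2C}{G}\max(1,1/\delta)\,\|y[0]\|^\delta,\qquad b=1+\|x[0]\|,
$$

and suppose that $U>0$ satisfies

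$$
b+aU^{\beta+\gamma}\le U.\tag{5}
$$

Each of the three hypotheses of [4, Theorem 1] gives (5) for the constant $U_0$ used there. With $s=\beta+\gamma$, that constant is $\max\{(2a)^{1/(1-s)},2b\}$, $b/(1-a)$ or $sb/(s-1)$ according as $s<1$, $s=1$ or $s>1$. In the last case the hypothesis implies $aU_0^{s-1}<1/s$.

With $\rho$ the modulus of $Y$, define

$$
\lambda=\frac{hG}{U^\beta},\qquad T_0=\frac2\lambda\ln\frac{\|y[0]\|}{\nu},\qquad \sigma_*=\frac\nu h\,\rho^{-1}(\lambda).
$$

**Theorem 1.** *Let $\dim Y\ge2$, $hG\le1/10$ and $0<\nu\le\|y[0]\|/2$, and assume (5).*

*(a) If $H$ is centred, then $\nu$-nearly-emergence occurs in I(D) within $\lceil T_0\rceil$ steps with probability at least*

$$
1-\frac{C_\delta}{\lambda}\,\mathbb E\,\rho\Big(\frac{2h\|H\|}{\nu}\Big),
$$

*where $C_\delta$ depends only on $\delta$. In particular, the probability is at least $1-C_\delta\varepsilon$ if $\|H\|\le\varepsilon\sigma_*/2$ and $\varepsilon\le1$.*

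*(b) Fix the spaces, the parameters in (1), $\nu$, $x[0]$ and $\|y[0]\|$. For every $\sigma\ge64(U/b)^\beta\sigma_*$ there are Lipschitz maps $J,S$ satisfying (1), a direction for $y[0]$, and a symmetric noise with $\|H\|=\sigma$, such that for every $T$ the probability of $\nu$-nearly-emergence within $T$ steps is at most*

$$
T\exp\big(-10^{-5}\,b^\beta/(hG)\big).
$$

**Remark 1.** For $U=U_0$, the time $T_0$ is that of [4]. The probability bound there is $\mathbb P(\|H\|\le\mathcal H_0\nu)^{T_0}$, where $\mathcal H_0=2^{-\beta-1}G/U_0^\beta$. Let $h\to0$ with the other parameters fixed. If the norm is not differentiable at some unit vector, then $\sigma_*\asymp\mathcal H_0\nu$, so centring improves the level in [4] by at most a constant factor. Otherwise $\rho(\tau)=o(\tau)$ and $\sigma_*\to\infty$. For a Euclidean norm, $\sigma_*\asymp\nu\sqrt{\mathcal H_0/h}$.

For II(D), the noise levels in [4, Theorem 2] are $\frac12G_1\mu(1+\|y[0]\|)^{-\beta_1}$ and $\frac12G_2\nu(1+\|x[0]\|)^{-\beta_2}$. The next result determines when they can be made independent of the initial state.

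**Theorem 2.** *Let $X$ and $Y$ have smoothness exponents $p$ and $q$.*

*(a) Suppose $\beta_1\beta_2\le pq$, and let $\mu,\nu>0$. There is $\varepsilon_*>0$, independent of $S_1,S_2$ and the initial state, with the following property. If the noises are centred and $\mathbb E\|H_1\|^p+\mathbb E\|H_2\|^q\le\varepsilon_*$, then the first time $T$ of $(\mu,\nu)$-nearly-emergence satisfies*

$$
\mathbb ET\le\big(\|x[0]\|^p+\|y[0]\|^q\big)/\varepsilon_*.
$$

*This part uses only the upper bounds on the moduli in Definition 2.*

*(b) Suppose $\beta_1\beta_2>pq$. There are Borel maps $S_1,S_2$ satisfying (2) and unit vectors $w,w'$ such that, for every $\sigma>0$, the system disperses under the noises $H_1=\pm\sigma w$, $H_2=\pm\sigma w'$ with fair signs. If $p,q<2$, the same system disperses under all bounded centred noises with nonsingular covariances.*

### 2.3 Proof of Theorem 1

**Proposition 1.** *If $r>0$ and $\|z\|\le r$, there is a functional $\ell$ with $\|\ell\|\le1$ such that, for all $\eta$,*

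$$
\|z+\eta\|\le r+\ell(\eta)+2r\rho(\|\eta\|/r).
$$

**Proof.** If $\|z\|=r$, take $\ell=z^*$ and insert $\|z-\eta\|\ge r-\ell(\eta)$ into the definition of $\rho$. Any other $z$ is a convex combination of two opposite vectors of norm $r$, and we take the same combination of their functionals. The choices can be made measurably. $\Box$

**Proposition 2.** *If $\dim Y\ge2$ and $0<\tau_0\le1/2$, some frame satisfies $\omega(4\tau_0)\ge2\rho(\tau_0)$.*

**Proof.** Let $u,z$ attain the supremum defining $\rho(\tau_0)>0$. Put $z'=z-u^*(z)u$, so that $0<\|z'\|\le2$. The function $F(s)=\|u+sz'\|-1$ is convex and nonnegative, with $F(0)=0$. Setting $m_\pm=1\pm\tau_0u^*(z)\ge1/2$, we get

$$
2\rho(\tau_0)=\sum_\pm m_\pm F(\pm\tau_0/m_\pm)\le\tfrac12\sum_\pm F(\pm2\tau_0).
$$

Take $w=\pm z'/\|z'\|$, with the sign that gives the larger term. $\Box$

**Proof of Theorem 1(a).** Write

$$
\eta_t=hH[t],\qquad \Theta=\mathbb E\rho(2\|\eta_t\|/\nu),\qquad R=\|y[0]\|,\qquad \kappa=\min(1,2^{1/\delta}-1).
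$$

Let $T$ be the least integer with $2R(1-\lambda)^T\le\nu$. Then $T\le\lceil T_0\rceil$. For $i<T$, the weights $c_i=(1-\lambda)^{-i-1}$ are at most $3R/\nu$, and their sum is at most $3R/(\lambda\nu)$.

Let $t_*$ be the first time that $\|y[t]\|\le\nu$ or $1+\|x[t]\|>U$. For $t<t_*$, apply Proposition 1 to $z=S(x[t])y[t]$ with $r=(1-\lambda)\|y[t]\|\ge\nu/2$. Since $r\rho(s/r)$ is nonincreasing in $r$,

$$
\|y[t+1]\|\le(1-\lambda)\|y[t]\|+\ell_t(\eta_t)+\nu\rho(2\|\eta_t\|/\nu),
$$

where $\ell_t$ is determined before $\eta_t$. Set $\ell_t=0$ for $t\ge t_*$. For $t\le t_*$ it follows that

$$
\|y[t]\|\le(1-\lambda)^t(R+N_t),\qquad N_t=\sum_{i<t}c_i\big[\ell_i(\eta_i)+\nu\rho(2\|\eta_i\|/\nu)\big].
$$

Split $\eta_i=\eta_i'+\eta_i''$, where $\eta_i'$ is $\eta_i\mathbf 1\{\|\eta_i\|\le\nu/2\}$ minus its mean. By (3),

$$
\mathbb E\|\eta_i'\|^2\le3\nu^2\Theta,\qquad \mathbb E\|\eta_i''\|\le3\nu\Theta.
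$$

At time $T$ the martingale $\sum c_i\ell_i(\eta_i')$ has variance at most $27R^2\Theta/\lambda$. The absolute values of the remaining terms of $N_T$ have total mean at most $12R\Theta/\lambda$. Doob's and Markov's inequalities give

$$
\mathbb P\Big(\max_{t\le T}N_t>\kappa R\Big)\le\frac{132\,\Theta}{\kappa^2\lambda}.
$$

Outside this event, for $t\le\min(t_*,T)$ we have $\|y[t]\|\le(1+\kappa)R(1-\lambda)^t$. Hence

$$
1+\|x[t]\|\le b+\frac{2hCU^\gamma R^\delta}{1-(1-\lambda)^\delta}\le b+aU^{\beta+\gamma}\le U,
$$

where we used $1-(1-\lambda)^\delta\ge\min(1,\delta)\lambda$. The choice of $T$ forces $t_*\le T$, and the last display then forces $\|y[t_*]\|\le\nu$. The final assertion follows from the convexity of $\rho$. $\Box$

**Proof of Theorem 1(b).** The feature $x$ will record the sign of a noise increment, and $S$ will use that record to lengthen $y$.

Put $\lambda_0=hG/b^\beta\le1/10$, $s=h\sigma$ and $\tau=s/(16\nu)$. By (3), $\tau_0:=\rho^{-1}(\lambda_0)\le1/2$. Concavity of $\rho^{-1}$ gives $\tau\ge4\tau_0$. By Proposition 2 there is a frame with $\omega(\tau)\ge2\lambda_0$. By (4), a suitable convex combination $\phi$ of $u^*$ and a functional norming $u+\tau w$ satisfies

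$$
\|\phi\|\le1,\qquad \tau\phi(w)=2\lambda_0,\qquad 1-2\lambda_0\le\phi(u)\le1.
$$

Choose a unit vector $e\in X$ with $x[0]=\|x[0]\|e$. Put $\theta=hC(\nu/2)^\delta$ and $x^j=x[0]+(j+1)\theta e$ for $j=-1,0,1$. Let $\operatorname{cl}$ denote truncation to $[-1,1]$, and set $m=m(x)=\operatorname{cl}(e^*(x-x^0)/\theta)$, so that $m(x^j)=j$. Let $\ell$ be a functional with $\ell(u)=0$ and $\ell(w)=1$. Define

$$
hJ(x,y)=\theta\,\operatorname{cl}\big((2\|y\|/\nu-1)_+\big)\,\big[(1-|m|)\operatorname{cl}(\ell(y)/s)-m\big]\,e,
$$

$$
S(x)=\min\Big\{1-\lambda_0,\ 1-\frac{hG}{(1+\|x\|)^\beta}\Big\}\Big[(1-|m|)I+m_+\,\phi\otimes u+m_-\,\phi(u)\,u^*\otimes u\Big],
$$

where $m_\pm$ are the positive and negative parts of $m$. Both maps are Lipschitz and satisfy (1). At each $x^j$ the minimum equals $\kappa:=1-\lambda_0$.

Take $y[0]=\|y[0]\|u$ and $H[t]=\epsilon_t\sigma w$, with independent fair signs $\epsilon_t$. Up to the first time of nearly-emergence,

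$$
\begin{aligned}
x[2n+1]&=x^0,& y[2n+1]&=r_nu+\epsilon_{2n}sw,\\
x[2n+2]&=x^{\epsilon_{2n}},& y[2n+2]&=\kappa r_nu+(\kappa\epsilon_{2n}+\epsilon_{2n+1})sw.
\end{aligned}
$$

Here $r_0=\kappa\phi(u)\|y[0]\|\ge1.44\nu$, and $r_{n+1}=\alpha r_n+Z_n$ with

$$
\alpha=\kappa^2\phi(u),\qquad Z_n=32\lambda_0\nu\kappa(\kappa+\epsilon_{2n+1})\mathbf 1\{\epsilon_{2n}=1\}.
$$

Use this recursion to define $r_n$ for all $n$. We have $\lambda_0\le1-\alpha\le4\lambda_0$. The $Z_n$ are independent, lie in an interval of length at most $64\lambda_0\nu$, and have mean $16\lambda_0\nu\kappa^2\ge3(1-\alpha)\nu$. Hence $\mathbb Er_n\ge1.44\nu$ for all $n$.

Applying $u^*$ shows that a first nearly-emergence at time $2n+1$ or $2n+2$ requires $r_n\le\nu/\kappa<1.12\nu$. By Hoeffding's inequality, this has probability at most

$$
\exp\Big(-\frac{2(0.3\nu)^2}{(64\lambda_0\nu)^2/\lambda_0}\Big)\le\exp(-10^{-5}/\lambda_0).
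$$

A union bound completes the proof. $\Box$

### 2.4 Proof of Theorem 2

The first proposition is standard (cf. [8]).

**Proposition 3.** *If $\rho(\tau)\le K\tau^p$ with $1\le p\le2$, and $\eta$ is centred, then*

$$
\mathbb E\|z+\eta\|^p\le\|z\|^p+(2pK+2)\,\mathbb E\|\eta\|^p.
$$

**Proof.** We may assume $r=\|z\|>0$. Put $d=\|z+\eta\|-r$. Then $|d|\le\|\eta\|$, and Proposition 1 gives $\mathbb Ed\le2Kr^{1-p}\mathbb E\|\eta\|^p$. Now use $|r+d|^p\le r^p+pr^{p-1}d+2|d|^p$. $\Box$

The second is an escape estimate, which we use again in Section 3.

**Proposition 4.** *Let $1\le p\le2$, $0<p\alpha<\theta\le1$ and $c,L>0$, and put $m=2/(\theta/p-\alpha)$. Let $(r_t)_{t\ge N}$ be adapted to a filtration $(\mathcal F_t)$, with $r_N\ge N$. Let $\mathcal E_t\in\mathcal F_t$ be decreasing events. Suppose that on $\mathcal E_t$ we have $r_t\ge t^\alpha$ and*

$$
r_{t+1}\ge(1-Lt^{-\theta})r_t+cr_t^{1-p}+M_t,\qquad \mathbb E[M_t|\mathcal F_t]=0,\quad |M_t|\le L.\tag{6}
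$$

*If $p=2$, suppose also that $M_t^2\le c/(4(m+1))$ there. Then, as $N\to\infty$,*

$$
\mathbb P\Big(\bigcup_{t\ge N}\mathcal E_t\cap\{r_{t+1}<(t+1)^\alpha\}\Big)=O(1/N),
$$

*with a constant depending only on $p,\alpha,\theta,c,L$.*

**Proof.** We work on $\mathcal E_t$, with $N$ large. Then $r_{t+1}\ge r_t(1+\Delta)$, where

$$
\Delta=-Lt^{-\theta}+cr_t^{-p}+M_t/r_t
$$

is uniformly small. So $(1+\Delta)^{-m}\le1-m\Delta+m(m+1)\Delta^2$. Moreover $(m+1)M_t^2/r_t^2\le cr_t^{-p}/4$. This holds by assumption if $p=2$, and because $r_t$ is large if $p<2$. Consequently $W_t=(t^\alpha/r_t)^m$ satisfies

$$
\mathbb E[W_{t+1}|\mathcal F_t]\le W_t\Big(1-\frac{mc}2r_t^{-p}+L't^{-\theta}\Big)
$$

for a constant $L'$. The factor on the right exceeds 1 only if $r_t^p>mct^\theta/(2L')$, and in that case $W_t=O(t^{-2})$. Thus $\mathbb E[W_{t+1}|\mathcal F_t]\le W_t+O(t^{-2})$.

The event $\mathcal E_t\cap\{r_{t+1}<(t+1)^\alpha\}$ is disjoint from $\mathcal E_{t+1}$, and $W_{t+1}>1$ on it. Its probability is therefore at most

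$$
\mathbb E[W_t;\mathcal E_t]-\mathbb E[W_{t+1};\mathcal E_{t+1}]+O(t^{-2}).
$$

Sum over $t$ and use $W_N\le N^{-2}$. $\Box$

**Proof of Theorem 2(a).** By (2) and Proposition 3, the conditional mean increment of $\|x\|^p+\|y\|^q$ is at most

$$
-\min(h_1G_1,h_2G_2)\,D+K'\varepsilon_*,\qquad D=\frac{\|x\|^p}{(1+\|y\|)^{\beta_1}}+\frac{\|y\|^q}{(1+\|x\|)^{\beta_2}},
$$

where $K'$ depends only on the norms and the time steps.

We claim that $D$ is bounded below before time $T$. Put $A=(1+\|x\|)^p(1+\|y\|)^{-\beta_1}$ and $B=(1+\|y\|)^q(1+\|x\|)^{-\beta_2}$. Then

$$
A^qB^{\beta_1}=(1+\|x\|)^{pq-\beta_1\beta_2}\ge1,
$$

so $\max(A,B)\ge1$. This gives $D\ge1/4$ when both norms are at least 1. In the remaining cases, before time $T$,

$$
D\ge2^{-\max(\beta_1,\beta_2)}\min(1,\mu^p,\nu^q).
$$

For small $\varepsilon_*$ the mean increment is therefore at most $-\varepsilon_*$ before time $T$. Optional stopping gives the result. $\Box$

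**Proof of Theorem 2(b).** The operator acting on $x$ depends only on $y$, so it cannot observe the noise in $x$. We let each feature store, in its direction, information about the noise in the other.

Since $\beta_1\beta_2>pq$, we can choose $\alpha_1,\alpha_2>0$ with

$$
p\alpha_1<\theta_1:=\beta_1\alpha_2\le1,\qquad q\alpha_2<\theta_2:=\beta_2\alpha_1\le1.
$$

*Step 1: the operators.* Take a frame $(u,w,u^*)$ in $X$ as in Definition 2, and a small $\eta\in(0,1)$. Put $\phi_0=u^*$. For $j\ge1$, let $\phi_j$ norm $u+\tau_jw$, where $\tau_j=\eta2^{-j}$. Let $j(x)$ be the least index maximizing $\phi_j(x)$ over $0\le j\le2\log_2(2+\|x\|)$.

Let $e,v_0,z_0,v_1,z_1,\dots$ be the normalizations of $u+\eta(1+1/i)w$ for $i=1,2,\dots$. Call $\pm u,e,\pm v_j,z_j$ the *signals*, and give $\pm u$ and $e$ the index 0. Surround each signal of index $j$ by a ball of radius $c_1(j+1)^{-2}$. For small $c_1>0$ these balls are disjoint. We say that $x$ *shows* a signal if $x/\|x\|$ lies in its ball.

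Make the same construction in $Y$, with primes. Define an operator $T_2(x)$ on $Y$ as follows.

| $x$ shows | $u$ | $-u$ | $z_j$ | $e$ | $v_j$ | $-v_j$ |
|---|---|---|---|---|---|---|
| $T_2(x)$ | $(e')^*\otimes v'_{j(x)}$ | $-I$ | $-(v_j')^*\otimes u'$ | $-I$ | $-\phi_j'\otimes z_j'$ | $(z_j')^*\otimes e'$ |

Set $T_2(x)=0$ if $x$ shows no signal. Define $T_1(y)$ on $X$ by exchanging primed and unprimed objects. All these operators have norm at most 1. Let $S_i$ be $T_i$ multiplied by the corresponding right-hand side in (2).

*Step 2: the cycle.* Start from $(-2Nv_0,2Nz_0')$ with $N$ large. Constants below may depend on the noise, but not on $N$ or $t$. After one step, the table prescribes the cycle of signals

$$
(u,e')\to(-u,v_j')\to(z_j,-v_j')\to(e,u')\to(v_l,-u')\to(-v_l,z_l')\to(u,e').\tag{7}
$$

Here $j$ is the index chosen by $x$ in the first state, and $l$ is the index chosen by $y$ in the fourth.

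Number the cycles $t=N,N+1,\dots$. In the first state of cycle $t$, the vector $x$ equals $r_tu$ plus its latest noise increment. In the fourth, $y$ equals $s_tu'$ plus its latest noise increment. This defines amplitudes in the order $r_N,s_N,r_{N+1},\dots$. Call them *good* if $r_t\ge t^{\alpha_1}$ and $s_t\ge t^{\alpha_2}$, respectively.

We claim that if all amplitudes so far are good, the next seven steps follow (7). We argue by induction on the steps. Each feature meets a rank-one operator at least every second step, so it stays within $O(1)$ of a positive multiple of its signal. Each $T_i$ in (7) reduces the norm of its argument by at most $O(1)$. For $\phi_j$ this follows from $\phi_{j(x)}(x)\ge u^*(x)$, and likewise for $\phi'_l$. The scalar factors in $S_i$ are $1-o(1)$. Over these steps, therefore,

$$
\|x\|\ge t^{\alpha_1}/2,\qquad \|y\|\ge t^{\alpha_2}/2.
$$

Both norms are also $O(t)$, so all indices are $O(\log t)$. The errors in direction are $O(t^{-\min(\alpha_1,\alpha_2)})$, which is smaller than the relevant radii. This proves the claim, and the same estimates give $r_N,s_N\ge N$.

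*Step 3: the gain in a cycle.* Let $\xi_0,\dots,\xi_5$ be the increments $h_1H_1$ that enter the first six states of (7), so that the cycle starts at $x=r_tu+\xi_0$. Let $\mathcal F_t$ be generated by all noise from steps earlier than $\xi_0$. Composing the six operators gives

$$
r_{t+1}=\phi_{j(x)}(x)+\sum_{i=1}^5\ell_i(\xi_i)+O(r_tt^{-\theta_1}),\tag{8}
$$

where $(\ell_1,\dots,\ell_5)=(-\phi_j,z_j^*,e^*,v_l^*,-v_l^*)$. The error term comes from the scalar factors. Each $\ell_i$ is determined before $\xi_i$.

For some $\kappa>0$, the noise satisfies

$$
\mathbb E\,(\ell(\xi_0))_+\ge\kappa|\ell(w)|\qquad\text{for every functional }\ell.
$$

For the two-point noise, $\kappa=h_1\sigma/2$. For centred noise with nonsingular covariance, such a $\kappa$ exists by compactness.

Choose $n$ with $\kappa/4<r_t\tau_n\le\kappa/2$. For large $N$, this index lies in the range that defines $j(x)$. Put $Z=((\phi_n-u^*)(\xi_0))_+$. Then

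$$
\phi_{j(x)}(x)\ge\max\{u^*(x),\phi_n(x)\}\ge r_t+u^*(\xi_0)+Z-r_t(1-\phi_n(u)).
$$

By (4), $1-\phi_n(u)\le\tau_n\phi_n(w)$ and $\phi_n(w)\ge c_0\tau_n^{p-1}$. Hence

$$
\mathbb E[Z|\mathcal F_t]-r_t(1-\phi_n(u))\ge(\kappa-r_t\tau_n)\phi_n(w)\ge\frac{c_0\kappa^p}{8}\,r_t^{1-p}.
$$

Together with (8), this proves (6) with $c=c_0\kappa^p/8$ and

$$
M_t=u^*(\xi_0)+Z-\mathbb E[Z|\mathcal F_t]+\sum_{i=1}^5\ell_i(\xi_i).
$$

If $p=2$, we use the two-point noise. The norm is then differentiable, so the norming functionals of vectors near $u$ are near $u^*$. All the norming functionals above thus satisfy $|\ell(w)|\le\eta'$, where $\eta'\to0$ as $\eta\to0$. It follows that $|M_t|\le12\eta'\kappa$. The extra hypothesis of Proposition 4 holds for small $\eta$, independently of $\sigma$.

*Step 4: escape.* Apply Proposition 4 to $r_t$, taking for $\mathcal E_t$ the event that all amplitudes up to $r_t$ are good. Apply it symmetrically to $s_t$. A first bad amplitude belongs to one of the two exceptional events. So all amplitudes are good with probability $1-O(1/N)$, and Step 2 gives dispersal. $\Box$

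## 3. Emergence in the language model

### 3.1 Model setup

The motivating instance of II(D) is the language model of [1, 4]. Agents move towards those who speak similarly, and imitate the speech of those nearby. Let agent $i\in\{1,\dots,k\}$, $k\ge2$, have position $x_i\in\mathbb R^{d_1}$ and language $y_i\in\mathbb R^{d_2}$. With the time steps absorbed into the kernels, the model is

$$
\begin{aligned}
x_i[t+1]&=x_i+\sum_jg(y_j-y_i)(x_j-x_i)+\sigma\xi_i[t],\\
y_i[t+1]&=y_i+\sum_jf(x_j-x_i)(y_j-y_i)+\sigma\zeta_i[t],
\end{aligned}\tag{9}
$$

where the states on the right are taken at time $t$.

In [1, 4] the kernels are radial. We allow them to depend on direction. Write $|\cdot|$ for Euclidean norms. Throughout this section, $f$ and $g$ are $C^4$, take values in $(0,1/k)$, and satisfy

$$
K^{-1}(1+|z|)^{-\beta_1}\le g(z)\le K(1+|z|)^{-\beta_1},\qquad |\nabla g(z)|\le K(1+|z|)^{-\beta_1-1},\tag{10}
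$$

together with the same bounds for $f$ with $\beta_2$ in place of $\beta_1$.

The vectors $\xi[t]\in\mathbb R^{kd_1}$ and $\zeta[t]\in\mathbb R^{kd_2}$ form two independent i.i.d. sequences. They are bounded and centred, with identity covariance. Up to scaling, this includes the uniform noise on a ball used in [3, 4].

We measure configurations modulo translations by the diameter $\|x\|=\max_{i,j}|x_i-x_j|$. In this norm (9) is a system of type II(D), as we check in Section 3.4.

### 3.2 Main results

For $2\le n\le k$, put $A=1-ng(0)$ and $B=1-nf(0)$, both in $(0,1)$. Define

$$
\Gamma_n=\frac{2n(n-1)(n-2)\,|\nabla f(0)|^2|\nabla g(0)|^2}{(1-A^2)(1-B^2)(1-AB)}\left(1+\frac{2A^2B}{1-A^2B}+\frac{2AB^2}{1-AB^2}\right).
$$

**Theorem 3.** *Run (9) with only $n$ agents, all starting from the same state, and let $\bar x,\bar y$ be their means. For small $\sigma>0$ there are deterministic vectors $V_1,V_2$ such that $\bar x[t]/t\to V_1$ and $\bar y[t]/t\to V_2$ almost surely. As $\sigma\to0$,*

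$$
\nabla f(0)\cdot V_1=\Gamma_n\sigma^4+O(\sigma^5),\qquad \nabla g(0)\cdot V_2=\Gamma_n\sigma^4+O(\sigma^5).
$$

**Theorem 4.** *Consider (9) under the assumptions of Section 3.1.*

*(a) Suppose that $\beta_1\beta_2\le1$, or that both kernels are even and $\beta_1\beta_2\le4$. For all $\mu,\nu>0$ there is $\sigma_0>0$ such that, if $\sigma\le\sigma_0$, then $(\mu,\nu)$-nearly-emergence occurs almost surely from every initial state.*

*(b) Suppose that $k\ge4$, $\nabla f(0)\ne0$, $\nabla g(0)\ne0$ and $\beta_1\beta_2>1$. Then the system disperses for every sufficiently small $\sigma>0$.*

For example, take $k\ge4$, $0<c<1/k$, $1<\beta_1\beta_2\le4$ and

$$
g(z)=c\,(1+|z-z_1|^2)^{-\beta_1/2},\qquad f(z)=c\,(1+|z-z_2|^2)^{-\beta_2/2}.
$$

If $z_1=z_2=0$, these are the usual Cucker–Smale kernels and (a) applies. If both shifts are nonzero, however small, (b) applies.

### 3.3 Proof of Theorem 3

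Let $\Pi$ subtract the mean over the $n$ agents. The *shape* of the group is $w=(u,v)=(\Pi x,\Pi y)$. It evolves by

$$
w[t+1]=\Phi(w[t])+\sigma\eta[t],\qquad \eta=(\Pi\xi,\Pi\zeta),\tag{11}
$$

where $\Phi(0)=0$ and the derivative of $\Phi$ at 0 is $(u,v)\mapsto(Au,Bv)$. The conditional mean increment of $(\bar x,\bar y)$ is $D(w)=(D_1(w),D_2(w))$, with

$$
D_1=\frac1n\sum_{i,j}g(v_j-v_i)(u_j-u_i),\qquad D_2=\frac1n\sum_{i,j}f(u_j-u_i)(v_j-v_i).
$$

**Proposition 5.** *There are a closed ball $\mathcal B$ about 0 in the space of shapes and a number $\pi_0>0$ such that the following hold for all small $\sigma$.*

*(i) If $w\in\mathcal B$ and $\pi$ is a shape with $|\pi|\le\pi_0$, then $\Phi(w)+\sigma\eta+\pi\in\mathcal B$.*

*(ii) Equation (11) has a stationary solution in $\mathcal B$ with $|w|=O(\sigma)$ and $|w-w^0|=O(\sigma^2)$, uniformly. Here $w^0=(u^0,v^0)$ is the stationary solution of the linearized equation with the same noise.*

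*(iii) Let $V=(V_1,V_2)$ be the stationary mean of $D$. There is a Lipschitz function $\chi=(\chi_1,\chi_2)$ on $\mathcal B$ such that*

$$
D(w)+\mathbb E\chi(\Phi(w)+\sigma\eta)-\chi(w)=V.\tag{12}
$$

**Proof.** Choose $r_0>0$ and $\vartheta<1$ such that $\Phi$ is $\vartheta$-Lipschitz on $\mathcal B=\{|w|\le r_0\}$. Put $\pi_0=(1-\vartheta)r_0/2$ and require $\sigma|\eta|\le\pi_0$. This gives (i).

Iteration from the remote past converges and yields a stationary solution with $|w|=O(\sigma)$. The difference $w-w^0$ obeys a contracting linear recursion with forcing $O(|w|^2)$. This gives (ii).

Let $\mathcal P$ be the transition operator of (11). Coupling two solutions with the same noise shows that $\mathcal P^tD$ has Lipschitz constant $O(\vartheta^t)$ on $\mathcal B$. Its stationary mean is $V$. Hence $\chi=\sum_{t\ge0}(\mathcal P^tD-V)$ converges, is Lipschitz, and satisfies (12). $\Box$

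**Proof of Theorem 3.** By (12), $(\bar x,\bar y)[t]+\chi(w[t])-tV$ is a martingale with bounded increments. This proves the almost sure limits.

To compute $V$, take $w$ stationary. The variables $u^0,v^0$ are independent and centred. By Proposition 5(ii), every homogeneous quartic polynomial in $w$ that is linear in $u$, or linear in $v$, has mean $O(\sigma^5)$. We call such terms *negligible*.

Define vectors in $\mathbb R^n$ by

$$
a_i=\nabla f(0)\cdot u_i,\qquad b_i=\nabla g(0)\cdot v_i,\qquad z=\Pi\big((a_ib_i)_i\big).
$$

Expand $g$ to third order in $D_1$. The terms of even order cancel on exchanging $i$ and $j$, and the term of third order is negligible. The linear term contributes

$$
\frac1n\sum_{i,j}(b_j-b_i)(a_j-a_i)=2\langle a,b\rangle
$$

to $\nabla f(0)\cdot D_1$. The same reasoning applies to $D_2$. Thus both quantities in the theorem equal

$$
2\,\mathbb E\langle a,b\rangle+O(\sigma^5).\tag{13}
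$$

Let $\tilde a,\tilde b$ be the conditional means of $a,b$ after one step. Since $\sum_j(b_j-b_i)(a_j-a_i)=\langle a,b\rangle+na_ib_i$,

$$
\tilde a=Aa+nz+C_1+O(\sigma^4),\qquad \tilde b=Bb+nz+C_2+O(\sigma^4).
$$

Here $C_1,C_2$ are homogeneous cubic polynomials, with $C_1$ linear in $u$ and $C_2$ linear in $v$. Put

$$
P=\mathbb E\sum_ia_i^2b_i,\qquad Q=\mathbb E\sum_ia_ib_i^2,\qquad Z=\mathbb E|z|^2.
$$

Stationarity and the independence of the two noises give $\mathbb E\langle a,b\rangle=\mathbb E\langle\tilde a,\tilde b\rangle$. The terms $\langle a,C_2\rangle$ and $\langle C_1,b\rangle$ are negligible, so

$$
(1-AB)\,\mathbb E\langle a,b\rangle=nAP+nBQ+n^2Z+O(\sigma^5).\tag{14}
$$

The variance of the noise in $a_i$ does not depend on $i$, and $\sum_i\tilde b_i=0$. Stationarity therefore also gives $P=\mathbb E\sum_i\tilde a_i^2\tilde b_i$. In the expansion of this sum, $\sum_ia_i^2z_i$ is negligible and $\sum_ia_ib_iz_i=|z|^2$. Treating $Q$ in the same way, we obtain

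$$
(1-A^2B)P=2nABZ+O(\sigma^5),\qquad (1-AB^2)Q=2nABZ+O(\sigma^5).\tag{15}
$$

In the linearized system, $a$ and $b$ are independent, with covariances $s_a\Pi$ and $s_b\Pi$, where

$$
s_a=\frac{\sigma^2|\nabla f(0)|^2}{1-A^2},\qquad s_b=\frac{\sigma^2|\nabla g(0)|^2}{1-B^2}.
$$

Since $|z|^2=\sum_{i,j}\Pi_{ij}a_ia_jb_ib_j$ and $\Pi_{ij}=\delta_{ij}-1/n$,

$$
Z=s_as_b\sum_{i,j}\Pi_{ij}^3+O(\sigma^5)=s_as_b\,\frac{(n-1)(n-2)}n+O(\sigma^5).
$$

Substituting this into (15), (14) and (13) gives the formula. $\Box$

### 3.4 Proof of Theorem 4

**Proof of (a).** The matrix acting on $x$ in (9) is stochastic. Its diagonal entries exceed $1/k$, so by (10) all its entries are at least $\epsilon=K^{-1}(1+\|y\|)^{-\beta_1}$. It can therefore be written as

$$
\epsilon\mathbf 1\mathbf 1^{\mathsf T}+(1-k\epsilon)M,
$$

with $M$ stochastic. The first term vanishes modulo translations, and $M$ does not increase the diameter. The same holds for $y$. This proves (2) with $h_iG_i=k/K$, and Theorem 2(a) applies with $p=q=1$.

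If the kernels are even, $M$ is symmetric. It is then also nonexpansive for the Euclidean norm $(\sum_{i<j}|x_i-x_j|^2)^{1/2}$, which dominates the diameter. So (2) holds in the Euclidean norms, and Theorem 2(a) applies with $p=q=2$. $\Box$

**Proof of (b).** We show that the first $n=k-1\ge3$ agents stay together and escape from agent $k$. The symbols $\bar x,\bar y,w,V,\chi$ refer to this group. Fix $\sigma>0$ so small that Proposition 5 holds and, by Theorem 3, $V_1$ and $V_2$ are nonzero. Put $e_i=V_i/|V_i|$, and extend $\chi$ by zero outside $\mathcal B$.

By symmetry we may assume $\beta_2>1$. Choose

$$
1/\beta_2<\alpha_1<\min(1,\beta_1),
$$

and then $\alpha_2<1$ so close to 1 that $\alpha_2\beta_1>\alpha_1$ and $\alpha_2(1+\beta_1)>1$.

Label the initial time $N$, with $N$ large. Place agent $k$ at $(0,0)$ and all other agents at $(2Ne_1,2Ne_2)$. Put $\hat x=\bar x-x_k$, $\hat y=\bar y-y_k$ and

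$$
r_t=e_1\cdot\big(\hat x[t]+\chi_1(w[t])\big),\qquad s_t=e_2\cdot\big(\hat y[t]+\chi_2(w[t])\big).
$$

Then $r_N,s_N\ge N$. Let $(\mathcal F_t)$ be the natural filtration, and let $\mathcal E_t$ be the event that $r_i\ge i^{\alpha_1}$ and $s_i\ge i^{\alpha_2}$ for $N\le i\le t$. Constants below may depend on $\sigma$, but not on $N$ or $t$.

The diameters grow by at most a constant in each step, and $\chi$ is bounded. On $\mathcal E_t$ we therefore have

$$
|\hat x|,|\hat y|=O(t),\qquad |\hat x|\ge t^{\alpha_1}/2,\qquad |\hat y|\ge t^{\alpha_2}/2.\tag{16}
$$

*The group stays together.* Agent $k$ adds a term $\pi_t$, determined at time $t$, to (11). Its $u$-component is

$$
-\Pi\Big(\big(g(-\hat y-v_i)(\hat x+u_i)\big)_{i\le n}\Big).
$$

The projection $\Pi$ annihilates the vector whose entries all equal $g(-\hat y)\hat x$. If $\mathcal E_t$ holds and $w[t]\in\mathcal B$, then (10) and (16) bound this component by

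$$
O\big(|\hat x||\hat y|^{-\beta_1-1}+|\hat y|^{-\beta_1}\big)=O\big(t^{1-\alpha_2(1+\beta_1)}\big).
$$

Likewise the $v$-component is $O(t^{1-\alpha_1(1+\beta_2)})$. Both exponents are negative. For large $N$, Proposition 5(i) and induction show that $w[t]$ and $w[t+1]$ lie in $\mathcal B$ on $\mathcal E_t$. Moreover $\pi_t\to0$ uniformly on these events as $N\to\infty$.

*The gap grows.* By (9),

$$
\hat x[t+1]=\hat x+D_1(w)-\sum_{i\le n}\gamma_i(\hat x+u_i)+\sigma(\bar\xi-\xi_k),\qquad \gamma_i=\tfrac1ng(-\hat y-v_i)+g(\hat y+v_i),
$$

where $\bar\xi$ is the mean of $\xi_1,\dots,\xi_n$. On $\mathcal E_t$ we have $\gamma_i=O(t^{-\alpha_2\beta_1})$ and $|e_1\cdot(\hat x+u_i)|\le2r_t$. By (12) and the Lipschitz continuity of $\chi$,

$$
\mathbb E[r_{t+1}|\mathcal F_t]\ge r_t+|V_1|-O(t^{-\alpha_2\beta_1})\,r_t-O(|\pi_t|).
$$

The difference $M_t=r_{t+1}-\mathbb E[r_{t+1}|\mathcal F_t]$ is bounded. For large $N$, (6) thus holds for $r_t$ with

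$$
p=1,\qquad c=|V_1|/2,\qquad \theta=\min(1,\alpha_2\beta_1)>\alpha_1.
$$

Since $\alpha_1\beta_2>1$, it also holds for $s_t$ with $p=1$, $c=|V_2|/2$ and $\theta=1>\alpha_2$.

Two applications of Proposition 4 show that all the events $\mathcal E_t$ occur with probability $1-O(1/N)$. The diameters are at least $|\hat x|$ and $|\hat y|$, so (16) gives dispersal. $\Box$

## 4. Conclusion

How much the discrete-time theorems of [4] gain from centred noise depends on the smoothness of the norm. For a norm with a corner, the noise level for I(D) improves by at most a constant factor as $h\to0$. When both norms in II(D) have corners, a tolerance independent of the initial state can be guaranteed only for $\beta_1\beta_2\le1$. The language model with at least four agents has this same threshold as soon as both kernels have nonzero gradient at the origin.

Our dispersal results concern bounded noise and suitable initial states. We do not know the threshold for three agents with direction-dependent kernels. Nor do we know it for Gaussian noise, which occasionally breaks up a tight group.

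## References

[1] F. Cucker, S. Smale, Emergent behavior in flocks, *IEEE Trans. Automat. Control* 52 (2007), 852–862.

[2] F. Cucker, S. Smale, On the mathematics of emergence, *Jpn. J. Math.* 2 (2007), 197–227.

[3] F. Cucker, E. Mordecki, Flocking in noisy environments, *J. Math. Pures Appl.* 89 (2008), 278–296.

[4] Y. Shang, Emergence in random noisy environments, arXiv:0909.3343.

[5] S.-Y. Ha, K. Lee, D. Levy, Emergence of time-asymptotic flocking in a stochastic Cucker–Smale system, *Commun. Math. Sci.* 7 (2009), 453–469.

[6] P. Cattiaux, F. Delebecque, L. Pédèches, Stochastic Cucker–Smale models: old and new, *Ann. Appl. Probab.* 28 (2018), 3239–3286.

[7] H. Ahni, J.-F. Jabir, J. Tugaut, Freidlin–Wentzell exit-laws for a stochastic Cucker–Smale model, arXiv:2611.20530.

[8] G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.* 20 (1975), 326–350.

[9] Z. Chen, S. T. Maguluri, S. Shakkottai, K. Shanmugam, Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes, *NeurIPS*, 2020.

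[10] S. Thrun, A. Schwartz, Issues in using function approximation for reinforcement learning, *Proc. Connectionist Models Summer School*, 1993.

[11] Y. Zhang, D. Huo, Y. Chen, Q. Xie, Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA, arXiv:2404.06023.

[12] P. Reimann, Brownian motors: noisy transport far from equilibrium, *Phys. Rep.* 361 (2002), 57–265.

[13] M. Fruchart, V. Vitelli, Nonreciprocal many-body physics, arXiv:2602.11111.

[14] Z.-P. Jiang, A. R. Teel, L. Praly, Small-gain theorem for ISS systems and applications, *Math. Control Signals Systems* 7 (1994), 95–120.

[15] M. Menshikov, S. Popov, A. Wade, *Non-homogeneous Random Walks*, Cambridge University Press, 2017.

[16] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.
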